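# Closing the Zero-Sum Gap in Discounted Robust Stochastic Games and an Application to Queueing Control

Claude

*Autonomous unpublished manuscript*

When both players of a zero-sum stochastic game guard against uncertain transition probabilities, their worst-case costs no longer cancel. This paper asks how small the sum of the two costs, which we call the *gap*, can be in a subgame-perfect equilibrium. We consider finite two-player games with known costs, a separate compact convex uncertainty set for each state and action pair, and irreducible dynamics. Apart from two boundary cases, the least gap behaves in one of three ways as the discount factor $\beta$ tends to one: it grows like $1/(1-\beta)$, it equals $\exp(-(I+o(1))/(1-\beta))$, or it is exactly zero. We determine the regime and the exact exponent $I$ from minmax and risk-sensitive average costs. In the five queueing instances of Kardeş, Ordóñez, and Hall, the gap of every stationary equilibrium grows like $1/(1-\beta)$, whereas the least gap vanishes at least exponentially fast.

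*Subject classifications:* games: stochastic; dynamic programming/optimal control: Markov, finite state; queues: optimization.

## 1. Introduction

In a discounted robust stochastic game, the transition probabilities are known only to lie in given sets, and each player evaluates the play by the choices that are worst for him. Kardeş et al. (2011) introduce these games and prove that stationary equilibria exist. In their queueing application, a router pays a service provider, so the costs are zero-sum. The robust values are not. The router fears slow service and the provider fears fast service, and the two values differ by between 6.9 and 64.1 in the five instances reported.

This difference is the length of the interval over which the expected payment ranges as the transition probabilities vary. It therefore measures how sensitive the outcome is to the data. It is also a loss that the players share. In this paper, we ask whether the loss is inherent in the uncertainty, or whether players who remember the past can remove it without any binding agreement.

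A natural attempt is to keep an account of what the first player still owes, in discounted terms. If the players can steer the account so that it stays bounded, then the total payment equals the opening balance whatever nature does. However, the account has limits, because a player who owes too much would rather deviate. A run of bad luck may thus ruin the arrangement. We show that a ruin probability of this kind determines the least gap. In particular, no equilibrium improves on its exponential rate by using randomization or more elaborate memory.

### 1.1. Summary of Contributions

All results concern finite two-player games with known zero-sum costs, a separate uncertainty set for each state and action pair, and an irreducibility condition (Assumption 1). They are asymptotic as $\beta\to1$.

1. We classify the least gap. In §2 we define two continuous nondecreasing functions $\alpha^1,\alpha^2$ on $[0,\infty]$ from average-cost equations. Let $\alpha=\alpha^1+\alpha^2$. The least gap has order $1/(1-\beta)$ if $\alpha(0)>0$. It is positive and exponentially small if $\alpha(0)<0<\alpha(\infty)$. It is zero for all $\beta$ near one if $\alpha(\infty)<0$.

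2. In the middle regime, we prove matching upper and lower bounds on the exponent, which is
$$I=\sup_{w\in\mathbb R}\ \min\left\{\int_0^\infty (w-\alpha^1(\theta))^+d\theta,\ \int_0^\infty(-w-\alpha^2(\theta))^+d\theta\right\}.$$
The uncertainty sets may have any dimension, and no side payments or public randomization are used.

3. We show that every stationary equilibrium has a gap of order $1/(1-\beta)$, provided that the sets at each state share an affine hull and the players' long-run minmax costs have a positive sum.

4. We apply the results to the five queueing instances of Kardeş et al. (2011). The instance with the least uncertainty is in the exponential regime. In the instance with the most uncertainty, patient players can close the gap exactly.

### 1.2. Outline of the Paper

The rest of this section reviews related work. In §2, we describe the model and the average-cost equations. In §3, we prove the lower bound, the upper bound, and the classification. Stationary equilibria are treated in §4, and the queue in §5. We close in §6 with open questions. The appendix contains the proofs of two supporting lemmas.

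### 1.3. Literature Review

Kardeş et al. (2011) combine the robust one-shot games of Aghassi and Bertsimas (2006) with the robust dynamic programming of Iyengar (2005) and Nilim and El Ghaoui (2005). They observe the gap and ask whether stationary strategies entail a loss of optimality. Later work has concentrated on computing and learning Markov equilibria (e.g., Shi et al. 2024). The closest study of the zero-sum case is by McMahan et al. (2024). They show that computing a robust equilibrium is PPAD-hard even with zero-sum nominal payoffs, and they recover a zero-sum problem by restricting the form of the uncertainty. We keep the uncertainty and enlarge the class of strategies. To our knowledge, the least gap has not been studied before.

For known transition probabilities, folk theorems for stochastic games are proved by Dutta (1995), Fudenberg and Yamamoto (2011), and Hörner et al. (2011). Our Lemma 6, which supplies punishments, adapts the method of the last two papers. That method goes back to Abreu et al. (1990) and Fudenberg et al. (1994). Carroll (2021) and Krasikov and Lamba (2023) study repeated games with an unspecified sequence of stage games, where strategies must be in equilibrium for every such sequence. Kochov and Song (2023) study hedging in repeated games with recursive utility.

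A folk theorem describes the limit of the normalized values, so it cannot distinguish among gaps of size $o(1/(1-\beta))$. Convergence rates in repeated games are studied by Hörner and Takahashi (2016). Blanchard and Jaillet (2024) obtain exponentially small welfare losses for certain allocation problems without money. Our result identifies the constant in the exponent for the robust problem.

Several of our tools come from elsewhere. Accounts of promised values are standard in self-enforcing insurance (Thomas and Worrall 1988, Kocherlakota 1996). Risk-sensitive average costs are due to Howard and Matheson (1972). The integrals defining $I$ are controlled versions of the integrated local adjustment coefficient of ruin theory (Asmussen and Nielsen 1995). Our lower bound mixes a small amount of an inadmissible transition law into an admissible one, which recalls entropy arguments for reputation effects (Gossner 2011).

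## 2. Problem Setup

### 2.1. Robust Stochastic Games with Zero-Sum Costs

Let $\mathcal S$ be a finite set of states and $A=A^1\times A^2$ a finite set of action pairs. When $i$ is a player, $j$ denotes the other. The immediate costs satisfy $C^1_{sa}=-C^2_{sa}$ and $|C^i_{sa}|\le K$. After the pair $a$ is played in state $s$, nature selects the law of the next state from a nonempty compact convex set $\mathcal P_{sa}$ of probability vectors. Its selection may depend on the entire past.

Let $N_{sa}$ be the set of states that have positive probability under some member of $\mathcal P_{sa}$. Fix a point $P^0_{sa}$ in the relative interior of $\mathcal P_{sa}$. Its support is $N_{sa}$. The following assumption is in force throughout.

**Assumption 1.** For every choice of action pairs $(a_s)_{s\in\mathcal S}$, the directed graph with arcs $s\to k$, $k\in N_{sa_s}$, is strongly connected.

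For $\varphi\in\mathbb R^{\mathcal S}$, we write $P\varphi=\sum_kP_k\varphi_k$, $\|\varphi\|=\max_k|\varphi_k|$, $\operatorname{osc}\varphi=\max\varphi-\min\varphi$, and
$$H^0_{sa}(\varphi)=\max_{P\in\mathcal P_{sa}}P\varphi .$$
We put $\varepsilon=1-\beta$. Constants in $O(\cdot)$ terms do not depend on $\beta$, the history, or the equilibrium.

A history $h=(s_0,a_0,\dots,s_t)$ lists the states and actions so far, each new state lying in the corresponding set $N_{sa}$. A strategy assigns a mixed action to every history. For a profile $\sigma$, let $\omega^i(h)$ be the supremum, over nature's selections, of player $i$'s expected discounted cost from $h$ on. By robust dynamic programming (Iyengar 2005), $\omega^i$ is the unique bounded solution of
$$\omega^i(h)=\sum_{a}\sigma(h)(a)\Big\{C^i_{sa}+\beta H^0_{sa}\big(\omega^i(h,a,\cdot)\big)\Big\},\tag{1}$$
where $s$ is the last state of $h$.

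**Definition 1.** A profile is a *robust subgame-perfect equilibrium*, or simply an equilibrium, if no player $i$ can lower $\omega^i(h)$ at any history $h$ by changing his strategy.

The right side of (1) is a monotone contraction. Hence $\sigma$ is an equilibrium if and only if each $\sigma(h)$ is a Nash equilibrium of the one-shot game whose costs are the expressions in braces. Stationary equilibria are the robust Markov perfect equilibria of Kardeş et al. (2011), and they exist by Theorem 4 of that paper.

### 2.2. Risk-Sensitive Average Costs

Let $\mathcal Q_{sa}$ be the set of probability vectors in the *affine hull* of $\mathcal P_{sa}$. For a probability vector $Q$ supported in $N_{sa}$, define
$$D_{sa}(Q)=\min_{P\in\mathcal P_{sa}}\mathrm{KL}(Q\|P),\qquad \mathrm{KL}(Q\|P)=\sum_{k:Q_k>0}Q_k\log\frac{Q_k}{P_k}.$$
The function $D_{sa}$ is convex and lower semicontinuous. It is bounded, because $P^0_{sa}$ has support $N_{sa}$. For $\theta\in(0,\infty]$, let
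$$H^\theta_{sa}(\varphi)=\max_{Q\in\mathcal Q_{sa}}\big\{Q\varphi-D_{sa}(Q)/\theta\big\},$$
with $1/\infty=0$. Thus nature may leave the uncertainty set at a price, but it may not leave the affine hull.

We use two kinds of operators on $\mathbb R^{\mathcal S}$:
$$(T^i\varphi)_s=\operatorname{val}^i\big[C^i_{sa}+H^0_{sa}(\varphi)\big],\qquad (T^i_\theta\varphi)_s=\min_{a\in A}\big\{C^i_{sa}+H^\theta_{sa}(\varphi)\big\},\quad\theta\in[0,\infty].$$
Here $\operatorname{val}^i$ is the value of the matrix game in which $i$ minimizes and $j$ maximizes. The next lemma collects facts of a standard kind. Its proof is in the appendix.

**Lemma 1.**

*(a) Let $\beta\ge1/2$ and $\|u\|\le K/\varepsilon$. If $u_s\ge-K+\beta\sum_ax_s(a)P^0_{sa}u$ for all $s$, where the $x_s$ are distributions on $A$, then $\operatorname{osc}u=O(1)$.*

*(b) Let $T$ be $T^i$ or $T^i_\theta$. There is a unique number $g$ for which $T\varphi=g+\varphi$ has a solution. If $T\psi\le g'+\psi$, then $g\le g'$, and the same holds with both inequalities reversed. The solution of $u=T(\beta u)$ satisfies $u=g/\varepsilon+O(1)$.*

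*(c) The number $g$ associated with $T^i_\theta$ is nondecreasing and continuous in $\theta\in[0,\infty]$.*

We denote this number by $v^i$ for $T^i$ and by $\rho^i(\theta)$ for $T^i_\theta$. So $v^i$ is player $i$'s long-run minmax cost. The number $\rho^i(\theta)$ is the least risk-sensitive average cost he can obtain with his opponent's help. Since $T^i_0\le T^i$, we have $\rho^i(0)\le v^i$.

### 2.3. Formulation of the Gap Problem

The *gap* of a profile at $h$ is $G(h)=\omega^1(h)+\omega^2(h)$. The *least gap* from the initial state $s$ is
$$\Gamma_s(\beta)=\inf\{G(s):\sigma\text{ is an equilibrium}\}.$$

**Lemma 2.** *In every equilibrium and at every history,*
$$G(h)\ge0,\qquad \rho^i(0)/\varepsilon-O(1)\le\omega^i(h)\le v^i/\varepsilon+O(1).$$

*Proof.* If nature always selects $P^0$, the two expected costs cancel, so $G\ge0$. Let $u_s$ be the supremum of $\omega^i$ over histories ending in $s$. Player $i$ uses a best response in (1), so $u\le T^i(\beta u)$. By monotonicity, $u$ lies below the fixed point of this contraction, and Lemma 1(b) gives the upper bound. The corresponding infimum satisfies $u\ge T^i_0(\beta u)$, which gives the lower bound. □

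In particular, $v^1+v^2\ge0$. We now define
$$\alpha^i(\theta)=\max\{\rho^i(\theta),-v^j\},\qquad U^i(w)=\int_0^\infty(w-\alpha^i(\theta))^+\,d\theta,$$
$$I=\sup_{w\in\mathbb R}\min\{U^1(w),U^2(-w)\}.$$
The function $U^i$ is nondecreasing and convex. It vanishes for $w\le\alpha^i(0)$, is finite and continuous for $w<\alpha^i(\infty)$, and is infinite for $w>\alpha^i(\infty)$. The sum $\alpha=\alpha^1+\alpha^2$ satisfies
$$\alpha(\theta)=\max\big\{\rho^1(\theta)+\rho^2(\theta),\ \ \rho^1(\theta)-v^1,\ \ \rho^2(\theta)-v^2,\ \ -v^1-v^2\big\}.\tag{2}$$

To interpret, think of $w/\varepsilon$ as the balance owed by player $i$. It cannot fall much below $-v^j/\varepsilon$, since player $j$ would then deviate. The proofs show that $U^i(w)/\varepsilon$ is the relative entropy nature must spend to drive the balance to this limit when the players resist as well as they can. The best opening balance weighs the two possible directions of ruin against each other.

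## 3. The Least Gap in Equilibrium

The argument has two parts. The first bounds the gap of an arbitrary equilibrium from below. The second constructs equilibria that match the bound.

**Part I:** For an equilibrium and a real number $b$, let
$$F^i(h,b)=\omega^i(h)+e^bG(h).$$
The next lemma shows that this quantity can be evaluated under transition laws outside the uncertainty sets, provided that $b$ is adjusted by the log-likelihood ratio.

**Lemma 3.** *Let $h$ end in $s$. For each $a$, let $Q^a\in\mathcal Q_{sa}$, and let $P^a\in\mathcal P_{sa}$ have support $N_{sa}$. Suppose that $\hat P^a=(Q^a+e^bP^a)/(1+e^b)$ belongs to $\mathcal P_{sa}$. Then*
$$F^i(h,b)\ge\sum_a\sigma(h)(a)\Big\{C^i_{sa}+\beta\sum_{k:Q^a_k>0}Q^a_k\,F^i\Big((h,a,k),\ b-\log\frac{Q^a_k}{P^a_k}\Big)\Big\}.$$

*Proof.* We have $F^i=(1+e^b)\omega^i+e^b\omega^j$. In (1), bound $\omega^i$ from below using $\hat P^a$, and bound $\omega^j$ from below using $P^a$. Since $C^j=-C^i$, we obtain
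$$F^i(h,b)\ge\sum_a\sigma(h)(a)\Big\{C^i_{sa}+\beta\sum_k\big[Q^a_k\,\omega^i(h,a,k)+e^bP^a_k\,G(h,a,k)\big]\Big\}.$$
The terms with $Q^a_k=0$ are nonnegative. Dropping them gives the claim. □

**Definition 2.** A pair $(w,y)$ with $y\ge0$ is *forced* for player $i$ if there is a constant $B$ with the following property. For all small $\varepsilon$, all equilibria, all $h$, and all $b\ge y/\varepsilon$, we have $F^i(h,b)\ge w/\varepsilon-B$.

Since $F^i\ge\omega^i\ge-\omega^j$, Lemma 2 shows that $(-v^j,0)$ is forced.

**Lemma 4.** *If $w<\alpha^i(\infty)$ and $y>U^i(w)$, then $(w,y)$ is forced for player $i$.*

*Proof.* We first prove a single step. Suppose that $(w_0,y_0)$ is forced with constant $B$, that $0<\theta<\infty$, and that
$$w_0<w_1<\rho^i(\theta),\qquad y_1>y_0+\theta(w_1-w_0).\tag{3}$$
We claim that $(w_1,y_1)$ is forced.

Let $T^i_\theta\varphi=\rho^i(\theta)+\varphi$. There is $\gamma>0$ such that, for each $(s,a)$, we can find $Q\in\mathcal Q_{sa}$ and $P$ in the relative interior of $\mathcal P_{sa}$ with
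$$C^i_{sa}+Q\varphi-\mathrm{KL}(Q\|P)/\theta\ \ge\ w_1+\gamma+\varphi_s.\tag{4}$$
Indeed, take optimizers in the definitions of $H^\theta_{sa}$ and $D_{sa}$, and replace $P$ by $(1-t)P+tP^0_{sa}$ for a small $t>0$. This raises the divergence by at most $-\log(1-t)$. Because $Q$ lies in the affine hull and $P$ in the relative interior, Lemma 3 applies to these finitely many pairs for all large $b$.

By (3), there are $\eta>0$ and a twice continuously differentiable function $f$ such that $0\le f'\le1/\theta$, $f=w_0$ on $(-\infty,y_0+\eta]$, and $f=w_1$ on $[y_1,\infty)$. Fix a small $\varepsilon$ and an equilibrium, and let
$$Z=\inf\big\{F^i(h,b)-f(\varepsilon b)/\varepsilon-\varphi_s\ :\ b\ge y_0/\varepsilon,\ s\in\mathcal S,\ h\text{ ends in }s\big\}.$$
This number is finite. If $\varepsilon b\le y_0+\eta$, the expression in braces is at least $-B-\|\varphi\|$.

If $\varepsilon b>y_0+\eta$, then Lemma 3 applies, and each $b_k=b-\log(Q_k/P_k)$ exceeds $y_0/\varepsilon$. Taylor's formula and the bound $f'\le1/\theta$ give
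$$\sum_{k:Q_k>0}Q_k\frac{f(\varepsilon b_k)}{\varepsilon}\ \ge\ \frac{f(\varepsilon b)}{\varepsilon}-\frac{\mathrm{KL}(Q\|P)}{\theta}-O(\varepsilon).$$
Each term in braces in Lemma 3 is therefore at least
$$\beta Z+\frac{f(\varepsilon b)}{\varepsilon}-f(\varepsilon b)+C^i_{sa}+Q\varphi-\frac{\mathrm{KL}(Q\|P)}{\theta}-O(\varepsilon).$$
By (4) and $f\le w_1$, this is at least $\beta Z+f(\varepsilon b)/\varepsilon+\varphi_s$ for small $\varepsilon$.

The two cases give $Z\ge\min\{-B-\|\varphi\|,\beta Z\}$, and hence $Z\ge-B-\|\varphi\|$. Taking $b\ge y_1/\varepsilon$ proves the claim.

Now consider the statement of the lemma. It is immediate if $w\le-v^j$. Otherwise $-v^j<w<\rho^i(\infty)$. For $u\in[-v^j,w]$, let $\theta(u)$ be the length of the interval $\{\theta\ge0:\rho^i(\theta)\le u\}$. This function is finite and nondecreasing, and Fubini's theorem gives
$$U^i(w)=\int_{-v^j}^w\theta(u)\,du.$$
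Choose a partition $-v^j=u_0<\dots<u_J=w$ whose upper Riemann sum is less than $y$. Starting from $(-v^j,0)$, apply the step to each interval $[u_{m-1},u_m]$, with $\theta$ slightly larger than $\theta(u_m)$. □

**Theorem 1 (Lower Bound).** *Suppose that $\alpha(\infty)>0$. Then $I<\infty$. For every $y>I$ and all $\beta$ close to one, every equilibrium satisfies $G(h)\ge e^{-y/\varepsilon}$ at every history.*

*Proof.* Choose $u^i<\alpha^i(\infty)$ with $u^1+u^2=0$. Every $w$ satisfies $w\le u^1$ or $-w\le u^2$, so $I\le\max_iU^i(u^i)<\infty$.

Let $I<y'<y$, and put $\bar w^i=\sup\{w:U^i(w)\le y'\}\le\alpha^i(\infty)$. Then $\bar w^1+\bar w^2\ge0$. Otherwise, any $w$ strictly between $\bar w^1$ and $-\bar w^2$ would show that $I>y'$. If the sum is zero, then $\bar w^i<\alpha^i(\infty)$ for some $i$, and by continuity $U^i<y$ slightly to the right of $\bar w^i$. In either case, there are $w^i<\alpha^i(\infty)$ with $U^i(w^i)<y$ and $w^1+w^2>0$.

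Apply Lemma 4 to both players with $b=y/\varepsilon$, and add the inequalities:
$$(1+2e^{y/\varepsilon})\,G(h)\ \ge\ (w^1+w^2)/\varepsilon-O(1).$$
The right side exceeds 3 for small $\varepsilon$. □

**Part II:** We call $\xi\in\mathbb R^{\mathcal S}$ a *hedge* at $(s,a)$ if $P\xi=0$ for all $P\in\mathcal P_{sa}$. A hedge is a bet on the next state that is fair under every admissible law. Hedges explain why the affine hull appears in $H^\theta$.

**Lemma 5.** *For every $(s,a)$, $\varphi$, $\theta\in(0,\infty]$, and $\eta>0$, there is a hedge $\xi$ such that*
$$\max_{P\in\mathcal P_{sa}}\frac1\theta\log\sum_kP_ke^{\theta(\varphi_k-\xi_k)}\le H^\theta_{sa}(\varphi)+\eta .$$
*For $\theta=\infty$, the left side means $\max_{k\in N_{sa}}(\varphi_k-\xi_k)$.*

*Proof.* The Gibbs variational formula states that $\log\sum_kP_ke^{u_k}=\max_Q\{Qu-\mathrm{KL}(Q\|P)\}$. Hence the left side equals
$$\max_Q\big\{Q(\varphi-\xi)-D_{sa}(Q)/\theta\big\},$$
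where $Q$ ranges over all probability vectors on $N_{sa}$. This is also true for $\theta=\infty$.

The expression is concave and upper semicontinuous in $Q$, which ranges over a compact convex set, and it is affine in $\xi$. By the minimax theorem (Sion 1958), the infimum over hedges can be exchanged with the maximum. The infimum of $-Q\xi$ is $0$ if $Q$ is in the linear span of $\mathcal P_{sa}$, and it is $-\infty$ otherwise. A probability vector is in this span exactly when it belongs to $\mathcal Q_{sa}$. □

We also need equilibria to which the players can turn after a deviation or after ruin. For these, a coarse approximation is enough. Let
$$R=\{g\in\mathbb R^2:\ \rho^i(0)<g^i<v^i\text{ for }i=1,2,\ \ g^1+g^2>0\}.$$

**Lemma 6.** *Suppose that $R$ is nonempty, and let $\eta>0$. For all $\beta$ close to one and every $g$ in the closure of $R$, there is an equilibrium with $|\varepsilon\omega^i(s)-g^i|\le\eta$ for both players and all initial states.*

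The proof is in the appendix. By (2), $R$ is nonempty when $\alpha(0)<0$. Its closure is then given by the corresponding weak inequalities.

**Theorem 2 (Upper Bound).** *Suppose that $\alpha(0)<0$. Then $I>0$, and for every state $s$,*
$$\limsup_{\beta\to1}\ \varepsilon\log\Gamma_s(\beta)\le-I.$$
*If $\alpha(\infty)<0$, then for all $\beta$ close to one there is an equilibrium with $G(s)=0$ for every $s$.*

*Proof.* Any $w$ strictly between $\alpha^1(0)$ and $-\alpha^2(0)$ shows that $I>0$, because the $\alpha^i$ are continuous. Fix $0<y<I$, and choose $w^1=-w^2$ with $U^i(w^i)>y$ for both players. We approximate $U^i$ from below by
$$\Psi^i(u)=\delta\sum_{m=1}^{J}\big(u-\alpha^i(m\delta)-\eta\big)^+ ,$$
where $\delta>0$, $J$, and $\eta>0$ are chosen so that $\Psi^i(w^i)>y$ for both players.

For each player $i$ and each $\theta\in\{\delta,\dots,J\delta\}$, fix the following data:

- a solution of $T^i_\theta\varphi=\rho^i(\theta)+\varphi$;
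- action pairs $a_s$ attaining the minimum in $T^i_\theta\varphi$;
- hedges $\xi_s$ at $(s,a_s)$, given by Lemma 5 with tolerance $\eta/4$.

Choose an integer $n\ge1$ with $n\eta/2\ge\operatorname{osc}\varphi$ for each of these finitely many $\varphi$.

*The strategies.* The players keep an account $z=(z^1,z^2)$ with $z^1+z^2=0$, starting from $z^i=w^i/\varepsilon$. Time is divided into blocks of $n$ periods. At the start of a block, the *active* player is the one with $\varepsilon z^i\le w^i$, or player 1 if both qualify.

If $\Psi^i(\varepsilon z^i)=0$ for the active player $i$, the account is *settled*. The players then switch to an equilibrium whose values satisfy $|\omega^l-z^l|\le\eta/(4\varepsilon)$ for $l=1,2$.

Otherwise, let $\theta$ be the largest member of $\{\delta,\dots,J\delta\}$ with $\alpha^i(\theta)+\eta<\varepsilon z^i$. Then
$$\rho^i(\theta)+\eta<\varepsilon z^i,\qquad \Psi^i(u)\ge\Psi^i(\varepsilon z^i)+\theta(u-\varepsilon z^i)\quad\text{for all }u.\tag{5}$$
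Throughout the block, the players use the data of $(i,\theta)$. In state $s$ they play $a_s$. When the next state is $k$, they replace $z^i$ by
$$(z^i-C^i_{sa_s})/\beta+\xi_s(k),\tag{6}$$
and they replace $z^j$ by the negative of this number.

If any other action pair is observed before settlement, they switch to a *punishment* equilibrium with $\varepsilon\omega^l\ge v^l-\eta/4$ for $l=1,2$.

We check that the equilibria used here exist. At the start of a block in which there is no settlement, $\varepsilon z^l>\alpha^l(0)+\eta$ for both players. So $\varepsilon z$ is bounded, and $z$ moves by $O(1)$ during the block. Since $z^1=-z^2$ and $\alpha^j(0)\ge-v^i$, we have
$$\rho^l(0)+\eta-O(\varepsilon)\le\varepsilon z^l\le v^l-\eta+O(\varepsilon),\qquad l=1,2,\tag{7}$$
up to and including settlement. Thus $\varepsilon z$ and $(v^1,v^2)$ belong to the closure of $R$, and Lemma 6 supplies both kinds of equilibria.

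*Incentives.* Let $Y^l=\omega^l-z^l$. Because $\xi_s$ is a hedge, (1) and (6) give
$$Y^l(h)=\beta H^0_{sa_s}\big(Y^l(h,a_s,\cdot)\big)$$
at each history on the prescribed path before settlement. Let $\tau$ be the time remaining until settlement, with $\beta^\infty=0$. The function $Y^l$ is bounded, so iterating the last equation gives
$$|\omega^l(h)-z^l(h)|\le\frac{\eta}{4\varepsilon}\,\sup\mathbb E[\beta^\tau],\tag{8}$$
where the supremum is over nature's selections.

By (7) and (8), conforming costs player $l$ at most $(v^l-3\eta/4)/\varepsilon+O(1)$. Deviating costs him at least $(v^l-\eta/4)/\varepsilon-O(1)$. The profile is therefore an equilibrium for small $\varepsilon$.

*The probability of ruin.* Consider a block that takes the account from $z$ to $\hat z$, with active player $i$ and parameter $\theta$. Within the block, put $X_t=z^i_t-\varphi_{s_t}$. We have $\rho^i(\theta)-C^i_{sa_s}=H^\theta_{sa_s}(\varphi)-\varphi_s$. Hence, by (5) and (6), a transition from $s$ to $k$ gives
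$$X_{t+1}-X_t\ \ge\ \eta+H^\theta_{sa_s}(\varphi)-\big(\varphi_k-\xi_s(k)\big)-O(\varepsilon).\tag{9}$$
By the choice of the hedge, the conditional expectation of $e^{-\theta(X_{t+1}-X_t)}$ is at most $e^{-\theta\eta/2}$ for small $\varepsilon$, whatever nature selects. Conditionally on the start of the block, it follows that
$$\mathbb E\big[e^{-\theta(\hat z^i-z^i)}\big]\le e^{\theta(\operatorname{osc}\varphi-n\eta/2)}\le1.\tag{10}$$

Define $V(z)=\exp(-\Psi^i(\varepsilon z^i)/\varepsilon)$, where $i$ is the player active at $z$. Initially $V\le e^{-y/\varepsilon}$, and at settlement $V=1$. If $i$ is still active at $\hat z$, then (5) gives $V(\hat z)\le V(z)e^{-\theta(\hat z^i-z^i)}$. If $j$ has become active, then $\varepsilon\hat z^j=w^j+O(\varepsilon)$, so $V(\hat z)\le e^{-y/\varepsilon}$ for small $\varepsilon$. By (10),
$$\mathbb E[V(\hat z)]\le V(z)+e^{-y/\varepsilon}.$$
Summing over blocks, we obtain $\Pr(\tau\le t)\le(t+1)e^{-y/\varepsilon}$ from the initial history. Therefore
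$$\mathbb E[\beta^\tau]=\varepsilon\sum_{t\ge0}\beta^t\Pr(\tau\le t)\le e^{-y/\varepsilon}/\varepsilon .$$
Since $z^1+z^2=0$, (8) yields $G(s)\le\eta\,e^{-y/\varepsilon}/(2\varepsilon^2)$. Letting $y$ increase to $I$ proves the first assertion.

*Exact closure.* Suppose that $\alpha(\infty)<0$. Choose $w^1=-w^2$ and $\eta>0$ with $w^i>\alpha^i(\infty)+2\eta$ for both players. Use the same strategies, but take $\theta=\infty$ in every block and never settle. The data and $n$ are chosen for $\theta=\infty$ as before.

Let $L$ bound the movement of $z^1$ during a block that starts with $|\varepsilon z^1-w^1|\le1$. We claim that, for small $\varepsilon$, every block starts with $|z^1-w^1/\varepsilon|\le L$. If one block does, its active player has $\varepsilon z^i>\rho^i(\infty)+\eta$. Then (9) and Lemma 5 give $X_{t+1}-X_t\ge\eta/2$ for every possible transition. Hence $z^i\le\hat z^i\le z^i+L$. As $w^i/\varepsilon-L\le z^i\le w^i/\varepsilon$, the claim holds for the next block.

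The account is thus bounded, and (8) with $\tau=\infty$ gives $\omega^l=z^l$. In particular, the gap is zero. Finally, $w^l<v^l-2\eta$, so the same punishment deters deviations. □

We can now state the main result.

**Theorem 3 (Classification of the Least Gap).** *Consider the game of §2.1 under Assumption 1, and fix an initial state $s$.*

*(a) If $\alpha(0)>0$, then $\liminf_{\beta\to1}(1-\beta)\Gamma_s(\beta)\ge\alpha(0)$. If also $\rho^i(0)<v^i$ for both players, then $(1-\beta)\Gamma_s(\beta)\to\alpha(0)$.*

*(b) If $\alpha(0)<0<\alpha(\infty)$, then $0<I<\infty$ and*
$$\lim_{\beta\to1}\,(1-\beta)\log\Gamma_s(\beta)=-I.$$

*(c) If $\alpha(\infty)<0$, then for all $\beta$ close to one, $\Gamma_s(\beta)=0$ and the infimum is attained.*

*Proof.* Parts (b) and (c) follow from Theorems 1 and 2. In (a), the last three terms of (2) are nonpositive at $\theta=0$, so $\alpha(0)=\rho^1(0)+\rho^2(0)$. Lemma 2 gives the lower bound. Under the additional condition, $R$ is a nonempty rectangle, and Lemma 6 applies to its corner $(\rho^1(0),\rho^2(0))$. □

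Every gap is at most $2K/\varepsilon$, so the order of growth in (a) is exactly $1/(1-\beta)$.

## 4. The Gap in Robust Markov Perfect Equilibria

The equilibria of Theorem 2 use the history through an account. We now show that, for a broad class of uncertainty sets, stationary equilibria cannot come close to them.

**Theorem 4.** *Suppose that Assumption 1 holds, that at each state $s$ the sets $\mathcal P_{sa}$, $a\in A$, have the same affine hull, and that $v^1+v^2>0$. Then there is $\kappa>0$ such that, for all $\beta$ close to one, every stationary equilibrium satisfies $G(s)\ge\kappa/(1-\beta)$ for all $s$.*

*Proof.* Suppose not. Then there are $\beta\to1$ and stationary equilibria for which $\varepsilon G(s)\to0$ at some state. By (1) and Lemma 1(a), $\operatorname{osc}\omega^i=O(1)$. Along a subsequence, the strategies converge to a profile $x$, the numbers $\varepsilon\min\omega^i$ converge to $g^i$, and the vectors $\omega^i-\min\omega^i$ converge to $\varphi^i$. We have $g^1+g^2=0$.

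In the limit, $x_s$ is a Nash equilibrium of the game with costs $C^i_{sa}+H^0_{sa}(\varphi^i)$, and its equilibrium costs are $g^i+\varphi^i_s$. Adding the two costs, we see that $\psi=\varphi^1+\varphi^2$ satisfies
$$\psi_s=\sum_ax_s(a)\big[H^0_{sa}(\varphi^1)+H^0_{sa}(\varphi^2)\big]\ge\sum_ax_s(a)P^0_{sa}\psi .$$
If $s$ minimizes $\psi$, then so does every $k\in N_{sa}$ with $x_s(a)>0$. By Assumption 1, $\psi$ is constant, and equality holds at every state.

Thus $H^0_{sa}(\varphi^i)=P^0_{sa}\varphi^i$ whenever $x_s(a)>0$. A linear function that attains its maximum at a relative interior point is constant on the affine hull. As the hull is common to all action pairs, $H^0_{sa}(\varphi^i)$ does not depend on $a$.

Each limiting one-shot game is therefore constant-sum, and its equilibrium costs are its values. That is, $T^i\varphi^i=g^i+\varphi^i$. Lemma 1(b) gives $g^i=v^i$, which contradicts $v^1+v^2>0$. □

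## 5. A Queueing Control Application

### 5.1. Problem Description

We take the data of Kardeş et al. (2011, §5.1) and let the discount factor vary. The state $s\in\{0,\dots,30\}$ is the number of packets. Player 1, the router, chooses a mean interarrival time of 10 or 25. Player 2, the service provider, chooses fast or slow service. The mean service time then lies in $[11-r,11+r]$ or $[20-r,20+r]$, respectively. Instances 1 to 5 have $r=1,3,5,7,9$.

With mean interarrival time $t$ and mean service time $t'$, an interior state increases by one with probability $p=t'/(t+t')$ and otherwise decreases by one. State 0 moves to 1, and state 30 moves to 29.

The router pays $c(s)+m(a)$. The holding cost is $c(0)=0$ and $c(s)=1.2\cdot1.9^{0.2s}$ for $s\ge1$. The net fee $m(a)$ is given in Table 1.

**Table 1.** Net fee paid by the router.

| | Fast service | Slow service |
|---|---|---|
| Fast admission ($t=10$) | 50 | 70 |
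| Slow admission ($t=25$) | 80 | 20 |

This matrix game has value 57.5. The router obtains the value by choosing fast admission with probability $3/4$. Assumption 1 and the affine hull condition of Theorem 4 hold in every instance.

### 5.2. Equilibrium Gaps

**Theorem 5.** *In all five instances, as $\beta\to1$, every stationary equilibrium has a gap of order $1/(1-\beta)$, while $\Gamma_s(\beta)\le e^{-\kappa/(1-\beta)}$ for some $\kappa>0$. Instance 1 falls under case (b) of Theorem 3, and instance 5 under case (c).*

*Proof.* At an interior state, $\mathcal Q_{sa}$ contains all laws on the two neighbors. So $H^\infty_{sa}(\varphi)$ is the largest value of $\varphi$ at a neighbor of $s$, and $\rho^i(\infty)$ is a maximum cycle mean on a path:
$$\rho^1(\infty)=20+\frac{c(29)+c(30)}2=73.05\ldots,\qquad \rho^2(\infty)=-80-\frac{c(0)+c(1)}2=-80.68\ldots$$
Hence the first term of (2) is negative for every $\theta$.

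Every admissible law gives each neighbor a probability bounded away from zero. For $T=T^i$ or $T^i_0$, the comparison in Lemma 1(b) is consequently strict whenever its hypothesis is strict at one state. To see this, suppose that $T\varphi=g+\varphi$ and $T\psi\le g+\psi$. At a minimizer of $\psi-\varphi$, the inequality must be an equality and the neighbors must also be minimizers. So equality holds everywhere. The reverse inequality is handled with maximizers.

Let $T^i\varphi=v^i+\varphi$. Then $T^i_0\varphi\le v^i+\varphi$, with strict inequality at state 0, because $20<57.5<80$. Thus $\rho^i(0)<v^i$.

Next, let $T^1\varphi=v^1+\varphi$. Then $T^2(-\varphi)\ge-v^1-\varphi$, with strict inequality at each interior state where $\varphi_{s-1}\ne\varphi_{s+1}$. Such a state exists, since otherwise the equations at states 0 and 2 would give $c(0)=c(2)$. Thus $v^1+v^2>0$.

By (2), $\alpha(0)<0$. Theorems 2 and 4 now give the first sentence of the theorem.

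To decide the two extreme instances, we bound $v^1$ using Lemma 1(b). For an increasing test vector $\psi$, write $d_s=\psi_{s+1}-\psi_s$. The largest admissible $p$ is then worst for the router. At an interior state, $(T^1\psi-\psi)_s$ is the value of the matrix game with entries
$$c(s)+m(a)+p\,d_s-(1-p)\,d_{s-1}.$$
At states 0 and 30, the same formula holds with $p=1$ and $p=0$, respectively.

*Instance 1.* Take $d_0=15$ and $d_s=25+6s$ for $1\le s\le29$. Let the router choose fast admission with probability $3/4$ in states 0 and 1, and slow admission elsewhere. We bound the expected entry against either service level.

- In state 0, it equals 72.5.
- In state 1, the average of $p$ is at most $\frac34\cdot\frac{21}{31}+\frac14\cdot\frac{21}{46}<0.623$, so the expected entry is below 72.6.
- In states $2\le s\le29$, fast service gives $c(s)+80-(175+78s)/37$. This is convex in $s$ and is below 72.7 at both ends. Slow service gives $c(s)+20+(50-24s)/46<70$.
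- In state 30, both entries are negative.

Therefore $v^1\le72.7<\rho^1(\infty)$, and $\alpha(\infty)>0$ by (2).

*Instance 5.* Take $d_s=67.5$ for $s\le28$ and $d_{29}=33$. Let the provider always choose fast service. Then $p=2/3$ under fast admission and $p=4/9$ under slow admission.

- In states $1\le s\le28$, both entries equal $c(s)+72.5>73.8$.
- In states 0 and 29, both entries exceed 99.
- In state 30, both entries are at least $c(30)+17>73.4$.

Therefore $v^1\ge73.4>\rho^1(\infty)$. Also, $v^2>-72.7$ in instance 1, and $v^2$ cannot decrease when the intervals widen. So $v^2>\rho^2(\infty)$ in instance 5. All four terms of (2) are negative at $\theta=\infty$. □

It may be surprising that exact closure occurs in the more uncertain instance. The numbers $\rho^i(\infty)$ depend only on the affine hulls, which are the same in all five instances. Wider intervals raise the minmax costs, however. This makes punishments harsher and widens the range of balances that the players will honor. In instance 5, the range is wide enough to absorb every possible path of the queue.

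## 6. Concluding Remarks and Future Research

For irreducible games with a separate uncertainty set at each state and action pair, we have determined how nearly patient players can restore the zero-sum property, except in two boundary cases. In the queueing example, the gap that grows with the horizon is a consequence of stationarity. This gives one answer to the question of Kardeş et al. (2011) about stationary strategies. Against a stationary opponent nothing is lost, since the player faces a robust Markov decision process. In equilibrium, the two players together can lose an amount of order $1/(1-\beta)$.

Several questions remain. Theorem 3 does not cover $\alpha(0)=0$ or $\alpha(\infty)=0$. Our results are asymptotic, so they make no claim about the value $\beta=0.95$ used in the original experiments. We have not determined whether the gap can be closed exactly in instances 2 to 4.

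Another direction is to let the uncertainty be coupled across the actions at a state, as the general model of Kardeş et al. (2011) allows. Randomization can then serve as a hedge, and the incentives to randomize may affect the exponent. Games with more than two players would require a multidimensional account.

## Appendix

**Proof of Lemma 1.** (a) Let $y=u-\min u$. Then $y_s\ge-2K+\beta\sum_ax_s(a)P^0_{sa}y$. Choose $a_s$ with $x_s(a_s)\ge1/|A|$, and let $p_0$ be the least positive entry of $P^0$. For $k\in N_{sa_s}$, we obtain
$$y_k\le2|A|(y_s+2K)/p_0 .$$
By Assumption 1, every state can be reached along fewer than $|\mathcal S|$ such arcs from a state where $y=0$. This bounds $y$.

(b) The operator $T$ is monotone and commutes with the addition of constants, so it is nonexpansive. Hence $u=T(\beta u)$ has a unique solution, and $\|u\|\le K/\varepsilon$. Since $H^\theta_{sa}(\beta u)\ge\beta P^0_{sa}u$, part (a) applies, with $x_s$ a saddle point or a minimizing action pair.

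With $y=u-\min u$, we have $T(\beta y)=\varepsilon\min u+y$. A subsequential limit as $\beta\to1$ solves $T\varphi=g+\varphi$. By nonexpansiveness, $T^n\psi/n\to g$ for every $\psi$. This gives uniqueness and the comparisons.

Finally, the $\beta$-contraction $u\mapsto T(\beta u)$ moves $g/\varepsilon+\varphi$ by at most $\varepsilon\|\varphi\|$. So its fixed point is within $\|\varphi\|$ of that vector.

(c) The quantity $H^\theta_{sa}(\varphi)$ is nondecreasing in $\theta$. It is Lipschitz in $1/\theta$, because $D_{sa}$ is bounded. Pinsker's inequality $\mathrm{KL}(Q\|P)\ge\frac12\|Q-P\|_1^2$ gives
$$0\le H^\theta_{sa}(\varphi)-H^0_{sa}(\varphi)\le\theta\|\varphi\|^2/2 .$$
So $H^\theta_{sa}(\varphi)$ is continuous on $[0,\infty]$. If $\varphi$ solves the equation for $\theta_0$, part (b) gives $|\rho^i(\theta)-\rho^i(\theta_0)|\le\|T^i_\theta\varphi-T^i_{\theta_0}\varphi\|$. Continuity follows, and monotonicity follows from the same comparison. □

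**Proof of Lemma 6.** By compactness, it suffices to fix $g_0\in R$ and construct, for all $\beta$ close to one, an equilibrium with $\varepsilon\omega(s)=g_0$ for every $s$. Let $\mathcal B\subset R$ be a closed disc with center $g_0$ and radius $r_0>0$.

A *scheme* consists of mixed action pairs $x_s$, vectors $\pi(s,a,k)\in\mathbb R^2$, and a vector $\psi\in\mathbb R^{\mathcal S}$. We require that each $x_s$ be a Nash equilibrium of the game with costs
$$C^i_{sa}+H^0_{sa}\big(\pi^i(s,a,\cdot)\big),$$
and that both equilibrium costs be zero. A scheme *serves* a unit vector $\lambda$ if
$$\lambda\cdot\big(g+\pi(s,a,k)\big)<\psi_k-\psi_s\qquad\text{for all }g\in\mathcal B\text{ and all }s,a,k.\tag{11}$$

*Step 1: Every unit vector is served by some scheme.* First suppose that $\lambda_i=1$ and $\lambda_j=0$. Let $T^i\psi=v^i+\psi$, and let $x_s$ be a saddle point in this equation. Put $\pi^i=\psi_k-\psi_s-v^i$ and $\pi^j=-C^j_{sa}$. Player $j$'s cost is identically zero, and player $i$'s equilibrium cost is zero. Condition (11) holds because $g^i<v^i$.

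For the other directions, we use pure action pairs $a_s$. It suffices to find $\psi$, vectors $f^1_s,f^2_s\in\mathbb R^{\mathcal S}$, and a number $\mu>\max_{g\in\mathcal B}\lambda\cdot g$ such that, for all $s$,
$$\lambda_1f^1_s+\lambda_2f^2_s=\psi,\qquad \sum_{l=1}^2\lambda_l\big[C^l_{sa_s}+H^0_{sa_s}(f^l_s)\big]\ge\mu+\psi_s .\tag{12}$$
Indeed, put $\pi^l(s,a_s,k)=f^l_s(k)-C^l_{sa_s}-H^0_{sa_s}(f^l_s)$. Then both costs at $a_s$ are zero, and (11) holds there.

For $a\ne a_s$, take $\pi(s,a,\cdot)$ constant, with $\lambda\cdot\pi$ negative enough for (11). If only player $l$ has deviated, require also that $\pi^l\ge K$, so that the deviation is unprofitable. The two requirements are compatible, because $\lambda$ is not a positive coordinate vector.

There are three cases. In the first two, we use the identity
$$\lambda\cdot g=(\lambda_i-\lambda_j)g^i+\lambda_j(g^1+g^2).$$

*Case 1: $\lambda_i\le\lambda_j\le0$.* Let $T^i_0\varphi=\rho^i(0)+\varphi$, with minimizers $a_s$. Take $\psi=(\lambda_i-\lambda_j)\varphi$, $f^i_s=\psi/\lambda_i$, and $f^j_s=0$. Since $f^i_s$ is a nonnegative multiple of $\varphi$, (12) holds with $\mu=(\lambda_i-\lambda_j)\rho^i(0)$. We have $\lambda\cdot g<\mu$ because $g^i>\rho^i(0)$ and $g^1+g^2>0$.

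*Case 2: $\lambda_i>0>\lambda_j$.* Let $T^i\varphi=v^i+\varphi$, and let $a_s$ maximize $C^i_{sa}+H^0_{sa}(\varphi)$. Define $\psi$, $f^i_s$, and $f^j_s$ as in Case 1. Then (12) holds with $\mu=(\lambda_i-\lambda_j)v^i$. We have $\lambda\cdot g<\mu$ because $g^i<v^i$ and $g^1+g^2>0$.

*Case 3: $\lambda_1,\lambda_2>0$.* Some set $\mathcal P_{s^*a^*}$ is not a singleton. Otherwise $T^2(-\varphi)=-T^1\varphi$, so that $v^1+v^2=0$ and $R$ is empty. We can therefore choose $\zeta$ with $P^0_{s^*a^*}\zeta=0$ and with $H^0_{s^*a^*}(\zeta)$ as large as we wish. Put $\zeta_{s^*}=\zeta$ and $\zeta_s=0\in\mathbb R^{\mathcal S}$ for $s\ne s^*$. Let $a_s=a^*$ for all $s$.

The chain with rows $P^0_{sa^*}$ is irreducible. Hence the Poisson equation
$$(\lambda_1-\lambda_2)C^1_{sa^*}+H^0_{sa^*}(\zeta_s)+P^0_{sa^*}\psi=\mu+\psi_s$$
has a solution, where $\mu$ is the stationary mean of the sum of the first two terms. We choose $\zeta$ so that $\mu>\max_{g\in\mathcal B}\lambda\cdot g$. Take $f^2_s=\zeta_s/\lambda_2$ and $f^1_s=(\psi-\zeta_s)/\lambda_1$. Since $H^0_{sa^*}(\psi-\zeta_s)\ge P^0_{sa^*}\psi$, condition (12) holds.

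*Step 2: Construction of the equilibrium.* Condition (11) is open in $\lambda$. By compactness, finitely many schemes serve all unit vectors, with a common margin $\kappa>0$ in (11). Choose $n$ with $n\kappa\ge2+\operatorname{osc}\psi$ for each of them.

Start with $z=g_0/\varepsilon$. At the beginning of each block of $n$ periods, let $g=\varepsilon z$, and let $\lambda$ be the direction of $g-g_0$, chosen arbitrarily if $g=g_0$. Throughout the block, play a scheme that serves $\lambda$ with margin $\kappa$. After each period, replace $z$ by $(z+\pi(s,a,k))/\beta$.

Suppose that $g\in\mathcal B$. Each increment of $z$ in the block equals $g+\pi(s,a,k)+O(\varepsilon)$. The final value $\hat z$ therefore satisfies $\|\hat z-z\|_2\le L$ for a constant $L$. Summing (11) over the block gives $\lambda\cdot(\hat z-z)\le-1$ for small $\varepsilon$. With $t=\|g-g_0\|_2\le r_0$, we obtain
$$\|\varepsilon\hat z-g_0\|_2^2\le t^2-2\varepsilon t+\varepsilon^2L^2\le r_0^2$$
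for small $\varepsilon$. The last inequality holds because the middle expression is convex in $t$ and is at most $r_0^2$ at $t=0$ and at $t=r_0$.

So $\varepsilon z\in\mathcal B$ at the start of every block, and $z$ is bounded over all histories. By the definition of a scheme, $z$ solves (1), and hence $z=\omega$. By the same definition, the prescribed actions form a Nash equilibrium of each one-shot game in (1). □
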